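# A Short Proof of the Convergence Rate of Functional Slicing-free Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional slicing-free inverse regression (FSFIR) estimates the central subspace of a functional predictor from the martingale difference divergence operator. Tian, Yu and Chen (2023) obtained its convergence rate from exponential inequalities, random matrix estimates and a Sin Theta theorem for non-self-adjoint operators. We give a short, self-contained proof of their theorem. It rests on one linear identity, which places a vector of the estimated subspace near each true direction, and on one variance calculation. The proof needs only fourth moments in place of sub-Gaussian tails. With a larger truncation level, it also gives a faster rate for the same estimator.

*Key words and phrases:* Central subspace, Functional data, Martingale difference divergence, Slicing-free inverse regression.

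## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few linear functionals that retain everything $X$ says about a response $Y$. Its target is the *central subspace* $\mathcal S$, the smallest closed subspace for which $Y$ and $X$ are independent given $P_{\mathcal S}X$. *Sliced inverse regression* (Li, 1991) estimates $\mathcal S$ from averages of $X$ over slices of the range of $Y$.

Slicing can be avoided by weighting pairs of observations by the distance between their responses. This leads to the *martingale difference divergence* of Shao and Zhang (2014) and to its matrix form (Lee and Shao, 2018). Ying and Yu (2020) and Mai et al. (2025) based SDR methods for vector predictors on this matrix.

For a functional predictor, the covariance operator has an unbounded inverse and must be regularized. Ferré and Yao (2003) did this by truncation in *functional sliced inverse regression* (FSIR). Cui and Lian (2018) shortened the analysis of FSIR through its similarity to functional linear regression, and Chen et al. (2023) proved its minimax optimality. These results concern sliced estimators.

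Tian, Yu and Chen (2023) introduced the *martingale difference divergence operator* (MDDO) and the associated estimator $\widehat{\mathcal S}^{(m)}$, called FSFIR, with truncation level $m$. Suppose that the covariance eigenvalues are at least of order $j^{-\alpha_1}$ and that the coefficients of the true directions are at most of order $j^{-\alpha_2}$. Their main result, Theorem 3, states that under linearity, coverage and sub-Gaussian conditions,

$$
\mathbb E\big\|P_{\mathcal S}-P_{\widehat{\mathcal S}^{(m)}}\big\|^2\lesssim n^{-\frac{(2\alpha_2-1)(1-2\gamma)}{2\alpha_1+2\alpha_2+1}}
\quad\text{for}\quad m=n^{\frac{1-2\gamma}{2\alpha_1+2\alpha_2+1}},\quad 0<\gamma<\tfrac{5}{4(\alpha_1+\alpha_2+3)}. \tag{1.1}
$$

Tian et al. (2026) state the same bound, again under sub-Gaussian tails.

The 2023 proof of (1.1) has several layers. It imports an entrywise exponential inequality from Mai et al. and passes to the operator norm at the cost of a factor $m$. It controls the inverse sample covariance through the singular values of sub-Gaussian matrices. It then bounds from below the smallest positive singular values of two non-self-adjoint operators and applies a symmetrized Sin Theta theorem. A second Sin Theta argument handles the truncation error. In this paper we show that all of these steps can be removed.

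### 1.1 Major contributions

Write $\Gamma$ for the covariance operator and $M$ for the MDDO.

First, we observe that every $\beta\in\mathcal S$ solves $\Gamma\beta=Mu$ for some $u$ in the span of a *fixed, finite* number of eigenfunctions of $\Gamma$. This equation survives truncation exactly. The solution of its sample version lies in $\widehat{\mathcal S}^{(m)}$, and subtracting the two equations bounds the subspace error.

Second, we compare the sample and population operators before truncating them. Their mean squared distance is $O(1/n)$ by a variance calculation in which $m$ does not appear. No other stochastic estimate is needed.

Finally, these two steps give, under fourth moments only,

$$
\mathbb E\big\|P_{\mathcal S}-P_{\widehat{\mathcal S}^{(m)}}\big\|^2\lesssim \frac{m^{2\alpha_1}}{n}+m^{1-2\alpha_2}.
$$

This contains (1.1) and improves on it when $m$ is larger. We assume no result from the SDR literature. The outside tools are Fubini's theorem, uniqueness of Fourier transforms, the spectral theorem and Weyl's inequality for symmetric matrices.

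Section 2 treats the MDDO and its sample version. Section 3 derives the equation $\Gamma\beta=Mu$. Section 4 gives the error bound and the convergence rate, and Section 5 concludes. Appendices A to E contain all proofs.

### Notations

We work in the real Hilbert space $\mathcal H=\mathcal L_2([0,1])$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\mathrm{HS}}\geqslant\|\cdot\|$ is the Hilbert–Schmidt norm, and $\dagger$ marks the Moore–Penrose inverse. We set $(x\otimes y)z=\langle x,z\rangle y$, so that $\|x\otimes y\|_{\mathrm{HS}}=\|x\|\|y\|$. The orthogonal projection onto a closed subspace $V$ is $P_V$.

The pairs $(X',Y'),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of $(X,Y)\in\mathcal H\times\mathbb R^q$. Constants in $\lesssim$ and $\asymp$ may depend on the law of $(X,Y)$ and on the constants in the assumptions, but not on $n$ or $m$.

## 2. MDDO and Its Sample Version

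### 2.1 Review of the MDDO

The following condition is in force throughout.

**Assumption 1.** $\mathbb E[\|X\|^4+\|Y\|^4]<\infty$, $\mathbb EX=0$, and $\Gamma:=\mathbb E[X\otimes X]$ is injective.

Let $\lambda_1\geqslant\lambda_2\geqslant\dots>0$ be the eigenvalues of $\Gamma$, with an orthonormal basis of eigenfunctions $\phi_1,\phi_2,\dots$. For a bounded operator $T$, put

$$
\mathcal H_m:=\mathrm{span}\{\phi_1,\dots,\phi_m\},\qquad \Pi_m:=P_{\mathcal H_m},\qquad T_m:=\Pi_mT\Pi_m .
$$

Eigenvalues and inverses of $T_m$ refer to its restriction to $\mathcal H_m$. Note that $\Pi_m$ commutes with $\Gamma$.

We take the expectation form of the MDDO as its definition:

$$
M:=-\mathbb E\big[\|Y-Y'\|\,X\otimes X'\big].
$$

Exchanging the two copies shows that $M$ is self-adjoint.

**Lemma 1.** *Under Assumption 1, $M$ is positive semi-definite. For $b\in\mathcal H$, we have $Mb=0$ if and only if $\mathbb E[\langle b,X\rangle\mid Y]=0$ a.s.*

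This property is known (Shao and Zhang, 2014; Lee and Shao, 2018; Tian, Yu and Chen, 2023). Appendix A gives the usual Fourier argument, which is based on an integral from Székely, Rizzo and Bakirov (2007).

### 2.2 Sample MDDO

Define the untruncated sample operators

$$
\widehat\Gamma:=\frac1n\sum_{j=1}^nX_j\otimes X_j,\qquad
\widehat M:=-\frac1{n^2}\sum_{j,k=1}^n\|Y_j-Y_k\|\,X_j\otimes X_k. \tag{2.1}
$$

Both are covered by a crude form of the variance calculation of Hoeffding (1948). Write $W_j=(X_j,Y_j)$.

**Lemma 2.** *Let $h$ take values in a separable Hilbert space, with $h(W_1,W_1)$ and $h(W_1,W_2)$ square integrable. Then*

$$
\mathbb E\Big\|\frac1{n^2}\sum_{j,k=1}^nh(W_j,W_k)-\mathbb Eh(W_1,W_2)\Big\|^2=O(1/n).
$$

The kernels $X_1\otimes X_1$ and $-\|Y_1-Y_2\|X_1\otimes X_2$ meet these conditions in the Hilbert–Schmidt norm. For the first, $\mathbb E\|X\|^4<\infty$ suffices. The second vanishes on the diagonal, and its second moment is at most $4\,\mathbb E[\|X\|^2\|Y\|^2]\,\mathbb E\|X\|^2<\infty$. Hence

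$$
\mathbb E\|\widehat\Gamma-\Gamma\|^2+\mathbb E\|\widehat M-M\|^2\lesssim 1/n. \tag{2.2}
$$

## 3. The Central Subspace via MDDO

### 3.1 Review of functional SDR

As in Tian, Yu and Chen (2023), the central subspace is assumed to exist and to have a finite basis $\beta_1,\dots,\beta_d$. In particular, $Y$ and $X$ are independent given $P_{\mathcal S}X$. We impose the same two structural conditions as they do.

**Assumption 2.**

i) *Linearity:* for each $b\in\mathcal H$, $\mathbb E[\langle b,X\rangle\mid P_{\mathcal S}X]$ is a linear function of $\langle\beta_1,X\rangle,\dots,\langle\beta_d,X\rangle$.

ii) *Coverage:* $\mathrm{var}(\mathbb E[X\mid Y])$ has rank $d$.

### 3.2 Principle of the proof

**Lemma 3.** *Under Assumptions 1 and 2, $M\mathcal H=\Gamma\mathcal S$. Moreover, there are an integer $m_0\geqslant d$ and a constant $K$ such that, for every unit vector $\beta\in\mathcal S$,*

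$$
\Gamma\beta=Mu\quad\text{for some }u\in\mathcal H_{m_0}\text{ with }\|u\|\leqslant K. \tag{3.1}
$$

The first assertion is Corollary 1 of Tian, Yu and Chen (2023). We reprove it by the inverse regression argument of Li (1991) and Ferré and Yao (2003). The second assertion makes truncation harmless. For $m\geqslant m_0$ we have $\Pi_mu=u$, so applying $\Pi_m$ to (3.1) gives

$$
\Gamma_m\beta=M_mu, \tag{3.2}
$$

with the same $u$ for every such $m$.

## 4. FSFIR Estimator and Its Asymptotic Properties

### 4.1 FSFIR estimator

Let $G$ and $A$ be bounded self-adjoint operators on $\mathcal H$, and let $m\geqslant d$. Write

$$
A_m=\sum_{i=1}^m\mu_i\,e_i\otimes e_i,\qquad A_m^d:=\sum_{i=1}^d\mu_i\,e_i\otimes e_i,
$$

where $\mu_1\geqslant\dots\geqslant\mu_m$ and $e_1,\dots,e_m$ is an orthonormal basis of $\mathcal H_m$. Ties are broken by any measurable rule. Set

$$
\mathcal S_m(G,A):=G_m^\dagger\,\mathrm{span}\{e_1,\dots,e_d\}.
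$$

Replacing each $X_j$ by $\Pi_mX_j$ in (2.1) produces exactly $\widehat\Gamma_m$ and $\widehat M_m$. The FSFIR estimator, equation (4.3) of Tian, Yu and Chen (2023), is therefore

$$
\widehat{\mathcal S}^{(m)}=\mathcal S_m(\widehat\Gamma,\widehat M).
$$

Their Algorithm 1 first subtracts the sample mean $\overline X$ from each $X_j$. We call this the *centered version* and treat it as well.

### 4.2 Convergence rate

The core of the proof is a deterministic inequality. Let $\tau_m:=\|(I-\Pi_m)P_{\mathcal S}\|$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $m\geqslant m_0$. For bounded self-adjoint $G$ and $A$, put $\delta:=\max\{\|G-\Gamma\|,\|A-M\|\}$. Then*

$$
\big\|P_{\mathcal S}-P_{\mathcal S_m(G,A)}\big\|\leqslant\tau_m+(4K+2)\frac{\delta}{\lambda_m}.
$$

To prove it, we solve the perturbed equation $G_m\widehat\beta=A_m^du$ and subtract (3.2). Each direction is thus handled like the slope in a linear regression, a viewpoint that Cui and Lian (2018) emphasized for FSIR. To obtain a rate, it remains to control $\lambda_m$ and $\tau_m$.

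**Assumption 3** (Rate-type condition). For some $\alpha_1>0$ and $\alpha_2>1/2$, we have $\lambda_j\gtrsim j^{-\alpha_1}$ and $|\langle\beta_i,\phi_j\rangle|\lesssim j^{-\alpha_2}$, uniformly in $j\geqslant1$ and $i\leqslant d$.

**Theorem 1.** *Under Assumptions 1 to 3, the FSFIR estimator and its centered version both satisfy*

$$
\mathbb E\big\|P_{\mathcal S}-P_{\widehat{\mathcal S}^{(m)}}\big\|^2\lesssim\frac{m^{2\alpha_1}}n+m^{1-2\alpha_2}\qquad(n\geqslant1,\ m\geqslant d). \tag{4.1}
$$

*In particular:*

(i) *if $0\leqslant\gamma<1/2$ and $m\asymp n^{\frac{1-2\gamma}{2\alpha_1+2\alpha_2+1}}$, the left side is $\lesssim n^{-\frac{(2\alpha_2-1)(1-2\gamma)}{2\alpha_1+2\alpha_2+1}}$;*

(ii) *if $m\asymp n^{\frac1{2\alpha_1+2\alpha_2-1}}$, the left side is $\lesssim n^{-\frac{2\alpha_2-1}{2\alpha_1+2\alpha_2-1}}$.*

**Remark 1.** Part (i) contains Theorem 3 of Tian, Yu and Chen (2023) in full. The conditions on $X$ in our Assumption 1 are the standing conditions of their Section 2.2. Their Assumption 3 includes $\mathbb E\exp(2\sigma_0\|Y\|^2)<\infty$ for some $\sigma_0>0$, which gives $\mathbb E\|Y\|^4<\infty$. Their Assumptions 2 and 4 are our Assumptions 2 and 3. Finally, $5/\{4(\alpha_1+\alpha_2+3)\}<1/2$, so every $\gamma$ in (1.1) is covered. The rate in (ii) is strictly faster than each rate in (1.1).

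## 5. Concluding Remarks

The convergence rate of FSFIR follows from the exact equation (3.2) and the variance bound (2.2). The proof of Proposition 1 uses only that $M$ is bounded and positive semi-definite with range $\Gamma\mathcal S$. It therefore applies to any inverse regression operator with these properties.

As in the theorem we set out to reprove, $\Pi_m$ is built from the population eigenfunctions and $d$ is known. We do not claim that the rate in Theorem 1(ii) is optimal. For FSIR with a scalar response, Chen et al. (2023) obtain the rate $n^{-(2\alpha_2-1)/(\alpha_1+2\alpha_2)}$ in probability, under further conditions that include eigenvalue spacing and bounded kurtosis of the scores.

## A. Proof of Lemma 1

As a function of $y\in\mathbb R^q$, the integral $\int_{\mathbb R^q}(1-\cos\langle s,y\rangle)\|s\|^{-1-q}\,\mathrm ds$ is finite, orthogonally invariant, homogeneous of degree one, and positive for $y\ne0$. It therefore equals $c_q\|y\|$ with $c_q>0$.

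Put $\xi=\langle b,X\rangle$ and $\xi'=\langle b,X'\rangle$. Since $\mathbb E[|\xi\xi'|\,\|Y-Y'\|]<\infty$ and $\mathbb E[\xi\xi']=0$, Fubini's theorem gives

$$
c_q\langle Mb,b\rangle=\int_{\mathbb R^q}\frac{\mathbb E[\xi\xi'\cos\langle s,Y-Y'\rangle]}{\|s\|^{1+q}}\,\mathrm ds
=\int_{\mathbb R^q}\frac{\big|\mathbb E[\xi e^{\mathrm i\langle s,Y\rangle}]\big|^2}{\|s\|^{1+q}}\,\mathrm ds .
$$

Thus $M$ is positive semi-definite, so $Mb=0$ is equivalent to $\langle Mb,b\rangle=0$. This holds exactly when the continuous function $s\mapsto\mathbb E[\xi e^{\mathrm i\langle s,Y\rangle}]$ vanishes identically. That function is the Fourier transform of the finite signed measure $B\mapsto\mathbb E[\xi 1_{\{Y\in B\}}]$. It vanishes if and only if the measure does, that is, if and only if $\mathbb E[\xi\mid Y]=0$ a.s. ∎

## B. Proof of Lemma 2

Let $g_{jk}=h(W_j,W_k)-\mathbb Eh(W_1,W_2)$. The quantity to be bounded is $n^{-4}\sum_{j,k,l,r}\mathbb E\langle g_{jk},g_{lr}\rangle$. A term with four distinct indices is zero, because its two factors are independent and centered. There are at most $6n^3$ other terms. By the Cauchy–Schwarz inequality, each is at most $\max\{\mathbb E\|g_{11}\|^2,\mathbb E\|g_{12}\|^2\}$. ∎

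## C. Proof of Lemma 3

Let $N=\{b\in\mathcal H:\mathbb E[\langle b,X\rangle\mid Y]=0\text{ a.s.}\}$. By Lemma 1, this is the null space of $M$. It is also the null space of $\mathrm{var}(\mathbb E[X\mid Y])$, so it has codimension $d$ by coverage.

Take $b\perp\Gamma\mathcal S$ and put $L=\mathbb E[\langle b,X\rangle\mid P_{\mathcal S}X]$. The variable $\langle b,X\rangle$ is centered and uncorrelated with each $\langle\beta_i,X\rangle$. Linearity therefore gives $\mathbb EL^2=\mathbb E[L\langle b,X\rangle]=0$. By conditional independence,

$$
\mathbb E[\langle b,X\rangle\mid Y]=\mathbb E\big[\mathbb E[\langle b,X\rangle\mid P_{\mathcal S}X,Y]\mid Y\big]=\mathbb E[L\mid Y]=0 .
$$

Hence $(\Gamma\mathcal S)^\perp\subseteq N$. As $\Gamma$ is injective, both spaces have codimension $d$, so they are equal. Since $M$ is self-adjoint, $\overline{M\mathcal H}=N^\perp=\Gamma\mathcal S$.

The subspaces $M\mathcal H_m$ increase with $m$, and their union is dense in the finite-dimensional space $\Gamma\mathcal S$. So $M\mathcal H_{m_0}=\Gamma\mathcal S$ for some $m_0$, necessarily at least $d$. Choose $u_i\in\mathcal H_{m_0}$ with $Mu_i=\Gamma\beta_i$. Then (3.1) holds with $K$ the norm of the linear map on $\mathcal S$ that sends each $\beta_i$ to $u_i$. ∎

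## D. Proof of Proposition 1

We use a standard fact, whose proof is recalled at the end of this section. For every subspace $V$ with $\dim V\leqslant d$,

$$
\|P_{\mathcal S}-P_V\|\leqslant\sup_{\beta\in\mathcal S,\ \|\beta\|=1}\mathrm{dist}(\beta,V)\leqslant1. \tag{D.1}
$$

If $\delta>\lambda_m/2$, the claimed bound exceeds $1$ and there is nothing to prove. So let $\delta\leqslant\lambda_m/2$. The least eigenvalue of $\Gamma_m$ is $\lambda_m$, and $\|G_m-\Gamma_m\|\leqslant\delta$. Hence $G_m$ is invertible on $\mathcal H_m$, with $\|G_m^{-1}\|\leqslant2/\lambda_m$.

Weyl's inequality says that the $i$-th largest eigenvalues of two symmetric matrices differ by at most the operator norm of their difference (Horn and Johnson, 2013, Section 4.3). By Lemmas 1 and 3, $M_m$ is positive semi-definite of rank at most $d$. Thus $|\mu_i|\leqslant\delta$ for $i>d$, and

$$
\|A_m^d-M_m\|\leqslant\|A_m^d-A_m\|+\|A_m-M_m\|\leqslant2\delta .
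$$

(This step also appears in the proof of Proposition 2 of Tian, Yu and Chen, 2023.)

Given a unit vector $\beta\in\mathcal S$, take $u$ from (3.1) and set

$$
\widehat\beta:=G_m^{-1}A_m^du\in\mathcal S_m(G,A).
$$

By (3.2),

$$
G_m(\widehat\beta-\Pi_m\beta)=(A_m^d-M_m)u+(\Gamma_m-G_m)\beta .
$$

The right side has norm at most $(2K+1)\delta$, and $\widehat\beta-\Pi_m\beta\in\mathcal H_m$. Therefore

$$
\|\beta-\widehat\beta\|\leqslant\|\beta-\Pi_m\beta\|+\|\Pi_m\beta-\widehat\beta\|\leqslant\tau_m+(4K+2)\frac\delta{\lambda_m},
$$

and (D.1) completes the proof. ∎

**Proof of (D.1).** The supremum equals $a:=\|(I-P_V)P_{\mathcal S}\|\leqslant1$. Let $a':=\|(I-P_{\mathcal S})P_V\|\leqslant 1$. The two terms in

$$
(P_{\mathcal S}-P_V)x=(I-P_V)P_{\mathcal S}x-P_V(I-P_{\mathcal S})x
$$

are orthogonal, with norms at most $a\|P_{\mathcal S}x\|$ and $a'\|(I-P_{\mathcal S})x\|$. So $\|P_{\mathcal S}-P_V\|\leqslant\max\{a,a'\}$. If $\dim V<d$, some unit vector of $\mathcal S$ is orthogonal to $V$, and $a=1\geqslant a'$. If $\dim V=d$, then $a^2=a'^2=1-\sigma^2$, where $\sigma$ is the least singular value of the $d\times d$ matrix of inner products between orthonormal bases of $\mathcal S$ and $V$. ∎

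**Remark 2.** The proof applies equally to the range of $G_m^\dagger A_m^d$, which is the alternative form (4.5) of the estimator in Tian, Yu and Chen (2023). It also applies if $A_m$ is diagonalized on all of $\mathcal H$, since the discarded eigenvalues still lie in $[-\delta,\delta]$.

## E. Proof of Theorem 1

The loss is at most $1$, so the finitely many $m<m_0$ are absorbed into the constant in (4.1). Let $m\geqslant m_0$.

Unit vectors of $\mathcal S$ have bounded coordinates in the basis $\beta_1,\dots,\beta_d$. Assumption 3 therefore gives $\tau_m^2\lesssim\sum_{j>m}j^{-2\alpha_2}\lesssim m^{1-2\alpha_2}$. By Proposition 1 with $(G,A)=(\widehat\Gamma,\widehat M)$ and by (2.2),

$$
\mathbb E\big\|P_{\mathcal S}-P_{\widehat{\mathcal S}^{(m)}}\big\|^2\lesssim\frac1{n\lambda_m^2}+\tau_m^2\lesssim\frac{m^{2\alpha_1}}n+m^{1-2\alpha_2}.
$$

This is (4.1). In both (i) and (ii) we have $m^{2\alpha_1+2\alpha_2-1}\lesssim n$, so the right side is $\lesssim m^{1-2\alpha_2}$. Substituting the value of $m$ gives the stated rates.

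**The centered version.** Let $\widetilde\Gamma$ and $\widetilde M$ be given by (2.1) with $X_j-\overline X$ in place of $X_j$. Put

$$
R:=\frac1{n^2}\sum_{j,k=1}^n(1+\|X_j\|+\|X_k\|)\|Y_j-Y_k\|,\qquad
\rho:=\mathbb E\big[(1+\|X\|+\|X'\|)\|Y-Y'\|\big].
$$

By Lemma 2 and Assumption 1, $\mathbb E\|\overline X\|^2+\mathbb E(R-\rho)^2\lesssim1/n$. By Markov's inequality, the event $\|\overline X\|>1$ contributes $O(1/n)$ to the expected squared loss. On its complement, expanding the tensor products gives

$$
\|\widetilde\Gamma-\widehat\Gamma\|=\|\overline X\|^2\leqslant\|\overline X\|,\qquad
\|\widetilde M-\widehat M\|\leqslant R\|\overline X\|\leqslant\rho\|\overline X\|+|R-\rho| .
$$

Together with (2.2), this shows that $\mathbb E[\delta^21_{\{\|\overline X\|\leqslant1\}}]\lesssim1/n$ for $(G,A)=(\widetilde\Gamma,\widetilde M)$. Proposition 1 now yields (4.1), and hence (i) and (ii), as before. ∎
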